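# Compiling a Few Ignorable Pilot Observations Can Replace Superpolynomially Many Evaluations in Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Task context can help Bayesian optimisation (BO), but its value is hard to quantify. Recently, Yu et al. (2026) analysed it through the maximum information gain $\gamma_T$, assuming a calibrated Gaussian process (GP) belief both before and after the context is added. To study how far this analysis can be improved, we compare Bayes-optimal regrets on finite design spaces. For every large horizon $T$, we construct a GP on $\exp(O(\log^2T))$ designs and a report of $O(\log^2T)$ pilot observations. Ordinary GP regression on the report gives the exact posterior, and $\gamma_T$ does not change. Yet the report identifies a design that is better, in expectation, than the best one any policy finds in $T$ evaluations. It lowers the optimal regret by $\Omega(\sqrt{T\gamma_T\log T})$, within a factor $O(\sqrt{\log T})$ of the whole GP–UCB exploration term. In contrast, for any GP on $N$ designs with variances at most one and unit noise, $\mathcal I$ nats of context from sequential linear experiments can be replaced by $O(\mathcal I\log^3N/\varepsilon^2)$ expected evaluations, at a loss of $\varepsilon$ per round. We also show that context which keeps the belief Gaussian never increases $\gamma_T$.

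## 1 Introduction

Bayesian optimisation (BO) selects expensive evaluations using a probabilistic belief, usually a Gaussian process (GP). Its standard regret bound depends on the maximum information gain $\gamma_T$ (Srinivas et al., 2010). Practitioners often have context as well, such as published experiments. The HarBO framework of Yu et al. (2026) uses a language model to compile this context into a GP prior and pseudo-data.

Yu et al. also analyse what an additional context variable $C$ contributes. When the beliefs with and without $C$ are both calibrated GPs, they prove

$$\mathbb E\gamma_T(C)=\gamma_T-\Delta_T^{\rm info}+G_T^{\rm adapt},\qquad 0\le\Delta_T^{\rm info}\le I(F;C),\qquad G_T^{\rm adapt}\ge0,\tag{1}$$

where $F$ is the objective. This compares two upper bounds and leaves the sign of the change open. A natural improvement would control the change in *optimal regret*, by showing that context with little information has little value. That is false for unrestricted context, which may simply name the best design. However, such a message generally destroys Gaussianity, so the question remains for the context covered by (1).

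We find that the answer depends on how the context was produced. The improvement holds for transcripts of sequential experiments. It fails for a selected list of observations, even when the selection requires no correction to the posterior.

We make three contributions, all for finite design spaces. (1) We show that $G_T^{\rm adapt}\le\Delta_T^{\rm info}$ always holds under the assumptions of (1). (2) As our main result, we construct GPs for which $k$ ignorable pilot observations outperform $\exp(\Omega(\sqrt k))$ adaptive evaluations. We also determine the worst-case cost of reproducing an ignorable report, up to a factor $\log k$ in the exponent. (3) We show that sequential linear context is worth a number of evaluations at most linear in its information.

## 2 Related work

The closest result is identity (1). Other recent work bounds the regret of particular algorithms supplied with offline or auxiliary data (Chandak et al., 2026; Huang et al., 2026). Russo and Zou (2016) bound the mean of a selected Gaussian coordinate through mutual information. We instead compare the best informed policy with the best uninformed one, allowing both to keep learning.

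Our reports are *missing at random* in the sense of Rubin (1976). Robins and Gill (1997) showed that some such mechanisms have no sequential representation, and Gill and Grünwald (2008) characterised the finite mechanisms through multicovers. The same objects underlie the partition bound in query complexity (Jain and Klauck, 2010). Ambainis et al. (2016) separate partitions from decision trees nearly quadratically. Ben-David and Kundu (2024) obtain exponential separations for relaxed partitions, whose weights need not sum exactly to one. Exact ignorability requires that sum to equal one on every input. To our knowledge, no superpolynomial advantage was previously known for exactly calibrated GP context.

Our construction borrows two ideas from quantum algorithms. One is a squared low-degree polynomial whose normaliser does not depend on the instance, as in decoded quantum interferometry (Jordan et al., 2024). The other is hardness from list recovery (Yamakawa and Zhandry, 2022). Our simulator uses multiplicative weights (Arora et al., 2012) and derandomised matrix concentration (Wigderson and Xiao, 2008; Tropp, 2012). The tail comparison behind Theorem 5.1 is classical for normal mixtures (see Teicher, 1960).

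## 3 Context as a reduction in optimal regret

Let $F\sim\mathcal N(m,K)$ on a design space $\mathcal X$ of size $N\ge2$, with $K(x,x)\le1$. Evaluating $x$ returns $F(x)$ plus independent $\mathcal N(0,1)$ noise. Write

$$R_T=\sum_{t=1}^T\bigl[\max F-F(x_t)\bigr],\qquad \gamma_T=\max_{A\in\mathcal X^T}\tfrac12\log\det(I+K_A).$$

A context $C$ is independent of the evaluation noise. An *informed* policy sees $C$ at the start, whereas an *uninformed* policy knows only the joint law of $(F,C)$. Policies may be randomised. The value and information of the context are

$$V_T(C)=\inf_{\rm uninformed}\mathbb ER_T-\inf_{\rm informed}\mathbb ER_T,\qquad \mathcal I=I(F;C).$$

We call $C$ *exact* if $F\mid C\sim\mathcal N(m_C,K_C)$ almost surely, and define $\gamma_T(C)$ using $K_C$. This is the calibration assumption behind (1). We study two kinds of exact context.

**Sequential context.** An experimenter makes a fixed finite number of measurements $c_i^\top F+\mathcal N(0,1)$. Each $c_i\in\mathbb R^N$ may depend on earlier outcomes and an independent seed. The context is the seed and the transcript. Rescaling $c_i$ permits any positive noise level.

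**Ignorable report.** A finite table $Y$ holds pilot evaluations with independent Gaussian errors. Given $(F,Y)$, a set $S$ of at most $k$ entries is selected with probability $w_S(Y_S)$, where

$$w_S\ge0,\qquad \sum_Sw_S(y_S)=1\quad\text{for every table }y.\tag{2}$$

The context is $(S,Y_S)$. The selection probability depends only on reported values, so it cancels in Bayes' rule. The true posterior is therefore ordinary GP regression on the reported entries, as performed on HarBO's pseudo-data.

## 4 Selecting an ignorable report

### 4.1 The design library

Consider a $k\times q$ array of *cells* holding independent standard Gaussians $\theta_{j,a}$. A *word* $x=(a_j,s_j)_{j\le k}$ chooses a column $a_j\in[q]$ and a sign $s_j\in\{\pm1\}$ in each row. Let $S(x)$ be its set of cells. The designs are all cells and a library of words. For $\tau\in(0,1]$, set

$$F(j,a)=\tau\theta_{j,a},\qquad F(x)=\frac{\tau}{\sqrt k}\sum_{j=1}^ks_j\theta_{j,a_j}.\tag{3}$$

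This is a centred GP with a linear kernel and constant variance $\tau^2$.

Lemma A.1 supplies a library with probability weights $\lambda_x$ and two properties, governed by an integer $h$. It is *balanced*: products of at most $2h$ signs cancel among words using the same cells for those signs. It is also *spread out*: a small set of cells substantially overlaps only a few words.

### 4.2 The selection rule

The pilot table holds $\tau Y_{j,a}$, where $Y_{j,a}=\theta_{j,a}+\mathcal N(0,1)$. Put $z_j(x)=s_j\operatorname{sign}(Y_{j,a_j})$, with $\operatorname{sign}(0)=1$. Split the rows into $h$ equal groups and define

$$g(z)=\prod_{i=1}^h\frac{(1+W_i)^2}{2},\qquad W_i=\sqrt{h/k}\sum_{j\in\text{group }i}z_j.\tag{4}$$

Select a word $X=x$ with probability $\lambda_xg(z(x))$, and report the $k$ entries in $S(X)$.

Because $g$ has degree at most $2h$, balance makes these probabilities sum to one on every table. No normalisation involving unreported entries is needed, so the report is ignorable. Nevertheless, the rule favours words whose signs agree with the data.

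## 5 Theory

We first settle the sign in (1).

**Theorem 5.1 (Monotonicity under exact context).** *Every exact context satisfies $K_C\preceq K$ almost surely. Hence $\gamma_T(C)\le\gamma_T$ almost surely, and $G_T^{\rm adapt}\le\Delta_T^{\rm info}$.*

Thus the adaptivity term can cancel the information term but cannot exceed it. Our main result shows that neither term controls the value of context.

**Theorem 5.2 (A short report of large value).** *For every sufficiently large $T$ and every $\tau\in(0,1]$, there are a centred GP with variances $\tau^2$ and $\log N=O(\log^2T)$, and an ignorable report of $k=\Theta(\log^2T)$ observations with noise variance $\tau^2$, such that:*

1. *$\mathcal I=\frac k2\log2$, and $\gamma_T(C)=\gamma_T=\frac T2\log(1+\tau^2)$ almost surely;*
2. *$\mathbb E\max_xm_C(x)\ge12\tau\sqrt{\log T}$;*
3. *every uninformed policy has $\mathbb E\max_{t\le T}F(x_t)\le6\tau\sqrt{\log T}$, even with noiseless evaluations.*

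*Consequently,*

$$V_T(C)\ge6\tau T\sqrt{\log T}\ge8\sqrt{T\gamma_T\log T}.$$

Here $\Delta_T^{\rm info}=G_T^{\rm adapt}=O(\log^2T)$, so the exploration bound of Yu et al. does not move. On the other hand, no context can save more than the entire uninformed regret, which is $O(1+\sqrt{T\gamma_T\log(NT)})$ (Russo and Van Roy, 2014). The example attains the square-root term up to a factor $O(\sqrt{\log T})$. Varying $\tau$ covers every $0<\gamma_T\le\frac T2\log2$, including the regime of sublinear regret.

The information used is also nearly minimal. For a centred GP with variances $\tau^2$, any context has $\mathbb E\max_x\mathbb E[F(x)\mid C]\le\tau\sqrt{2\mathcal I}$ (Russo and Zou, 2016). Property 2 therefore requires $\Omega(\log T)$ nats.

Ignorability still limits how much work a report can hide. Say that a procedure *reproduces* a report if it reads table entries one at a time and outputs a set of read entries with conditional law $w_S(Y_S)$ given $Y$.

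**Theorem 5.3 (Cost of reproducing a report).** *Every ignorable report of at most $k\ge1$ entries can be reproduced with at most $3k(2k)^k$ expected reads, whatever the table size and prior. For infinitely many $k$, some report requires $e^{\Omega(k)}$ expected reads.*

For sequential context, the desired improvement of (1) does hold.

**Theorem 5.4 (Value of sequential context).** *Let $C$ be sequential and $\varepsilon>0$. An uninformed policy can match any informed policy to within $\varepsilon$ in each round's expected reward, using $O(\mathcal I\log^3N/\varepsilon^2)$ additional evaluations in expectation. Consequently,*

$$V_T(C)\le22(1+\log N)(\Delta\mathcal I)^{1/3}T^{2/3}+2,\qquad \Delta=\max m-\min m+2\sqrt{2\log(NT)}.$$

The number of additional evaluations depends on neither $T$ nor $\gamma_T$. Appendix A.4 gives the rigorous statement. Together, the results separate the two kinds of context on a single prior.

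**Corollary 5.5 (Separation).** *For large $T$, on the GP of Theorem 5.2 with $\tau=1$, every sequential context with $\mathcal I\le T/\log^7T$ has $\mathbb E\max_xm_C(x)\le8\sqrt{\log T}$.*

## 6 Conclusion

Exact context never increases the maximum information gain. However, exact calibration and small mutual information do not imply a small effect on optimal regret. An assumption about how the context was produced is one way to obtain that implication, and sequential linear measurement suffices.

The results have limitations. The example depends on $T$, is high-dimensional, and uses a library obtained by the probabilistic method. We make no claim of computational efficiency, or that real reports are selected in this way. We do not know whether $\log^2T$ can be reduced to $\log T$ in Theorem 5.2, or whether the exponent $2/3$ in Theorem 5.4 is optimal.

## Appendix A Theory: complete proofs

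The proofs follow the order of Section 5. Logarithms are natural.

### A.1 Monotonicity under exact context

*Proof of Theorem 5.1.* Fix $u\in\mathbb Q^N$. Computing the moment generating function of $u^\top(F-m)$ directly and conditionally on $C$ gives

$$\mathbb E\exp\Bigl(su^\top(m_C-m)+\tfrac{s^2}{2}u^\top(K_C-K)u\Bigr)=1\qquad(s\in\mathbb R).$$

On the event $u^\top(K_C-K)u>0$, the integrand tends to infinity as $s\to\infty$. By Fatou's lemma, this event has probability zero. Countability and continuity in $u$ give $K_C\preceq K$ almost surely. Monotonicity of the log-determinant and (1) give the remaining claims. ∎

### A.2 A short report of large value

**Lemma A.1 (Balanced library).** *Let $h\ge4$, $k\ge14h$ and $M\ge2k$ be integers, and put $q=M^2$ and $r=14h$. There is a list of $N_0=M^{13h}$ words with probability weights $\lambda_x$ such that:*

*(a) for every $\sigma\in\{\pm1\}^{k\times q}$ and $U\subseteq[k]$ with $1\le|U|\le2h$,*

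$$\sum_x\lambda_x\prod_{j\in U}s_j(x)\,\sigma_{j,a_j(x)}=0;$$

*(b) for every set of at most $M$ cells, fewer than $M$ words have $r$ or more cells in it.*

*Proof.* Draw the words independently and uniformly, treating repetitions as distinct designs. For $1\le|U|\le2h$ and $\alpha\in[q]^U$, define

$$\psi_{U,\alpha}(x)=q^{|U|/2}\prod_{j\in U}s_j\mathbf 1\{a_j=\alpha_j\}.$$

For a uniform word these features are centred and orthonormal. Their number is $D=\sum_Uq^{|U|}\le(1+kq)^{2h}\le M^{6h}$, and $\|\psi(x)\|^2=D$ for every word.

Let $\bar\psi$ and $\hat\Sigma$ be the sample averages of $\psi$ and $\psi\psi^\top$. Then

$$\mathbb E\|\bar\psi\|^2=D/N_0,\qquad \mathbb E\|\hat\Sigma-I\|_{\rm F}^2\le D^2/N_0\le1/100.$$

By Markov's inequality, with probability at least $0.8$ we have both $\|\bar\psi\|^2\le1/(16D)$ and $\hat\Sigma\succeq I/2$. On this event,

$$\tilde\lambda_x:=1-\psi(x)^\top\hat\Sigma^{-1}\bar\psi\ge\tfrac12,\qquad \sum_x\tilde\lambda_x\psi(x)=N_0(\bar\psi-\hat\Sigma\hat\Sigma^{-1}\bar\psi)=0.$$

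Normalise $\tilde\lambda$ to obtain $\lambda$. Each product in (a) is a linear combination of the features, so (a) follows.

For (b), it suffices to consider sets of exactly $M$ cells. Fix one, with $e_j$ cells in row $j$. A uniform word meets it in at least $r$ cells with probability at most

$$\sum_{|U|=r}\prod_{j\in U}(e_j/q)\le(M/q)^r=M^{-r}.$$

At least $M$ words do so with probability at most $(N_0M^{-r})^M=M^{-hM}$. There are at most $(kq)^M\le M^{3M}$ sets, so (b) fails with probability at most $M^{-M}$. Hence (a) and (b) hold together with positive probability. ∎

**Lemma A.2 (Adaptive search).** *Fix this library. Let the cells hold independent variables $\zeta_{j,a}$ with $\mathbb Ee^{s\zeta_{j,a}}\le e^{s^2/2}$ for all real $s$. Suppose a procedure with independent private randomness adaptively reads at most $M$ cells. There is a random $Z\ge0$ with $\mathbb EZ\le\sqrt{2k\log M}$ such that every fully read word satisfies*

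$$\sum_js_j\zeta_{j,a_j}\le Z+r\|\zeta\|_\infty.$$

*Proof.* Call a word *heavy* once $r$ of its cells have been read. By (b), fewer than $M$ words become heavy. Number them in order of becoming heavy, with a fixed rule for ties. Let $Z_i$ be the signed sum over the cells of the $i$th word that are unread at that moment. Put $Z_i=0$ if there is no such word.

Given the history at that moment, the unread cells retain their original joint law. Thus $\mathbb Ee^{sZ_i}\le e^{ks^2/2}$. Take $Z=\max_{i\le M}Z_i$, which is non-negative because $Z_M=0$. The sub-Gaussian maximal inequality bounds $\mathbb EZ$. Every fully read word is heavy, and its first $r$ cells contribute at most $r\|\zeta\|_\infty$. ∎

**Lemma A.3 (Selection rule).** *If $h$ divides $k$, the rule in Section 4.2 defines an ignorable report, and*

$$\mathbb E\sum_jz_j(X)=\sqrt{hk},\qquad \mathbb Em_C(X)=\tau\sqrt{h/\pi}.$$

*Proof.* For uniform $z$, the $W_i$ are independent and symmetric, with variance one. Hence $\mathbb E[(1+W_i)^2/2]=1$ and $\mathbb E[W_i(1+W_i)^2/2]=1$. It follows that

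$$\mathbb Eg(z)=1,\qquad \mathbb E\Bigl[g(z)\sum_jz_j\Bigr]=h\sqrt{k/h}=\sqrt{hk}.\tag{5}$$

The multilinear expansion of $g$ has degree at most $2h$ and constant term one. Lemma A.1(a), with $\sigma=\operatorname{sign}(Y)$, gives $\sum_x\lambda_xg(z(x))=1$ for every table. Therefore $w_S=\sum_{x:S(x)=S}\lambda_xg(z(x))$ satisfies (2).

For each fixed word, $z(x)$ is uniform and independent of the magnitudes $|Y_{j,a}|$. Averaging (5) over $\lambda$ gives the first expectation. The posterior mean of a reported $\theta_{j,a}$ is $Y_{j,a}/2$, so

$$m_C(X)=\frac{\tau}{2\sqrt k}\sum_jz_j(X)\,|Y_{j,a_j(X)}|.$$

Since $\mathbb E|Y_{j,a}|=2/\sqrt\pi$, the same averaging gives the second expectation. ∎

*Proof of Theorem 5.2.* Set $h=\lceil500\log T\rceil$, $k=r^2=196h^2$ and $M=kT$, with $T$ large enough that $k\le T$. Use the prior (3). Then $N\le M^{13h}+M^3$, so $\log N=O(\log^2T)$.

Given $C$, the coordinates of $\theta$ are independent Gaussians. Exactly $k$ have variance $1/2$ and the others have variance one. Since $F$ and $\theta$ determine each other, $\mathcal I=\frac k2\log2$. By Hadamard's inequality, both information gains are at most $\frac T2\log(1+\tau^2)$. Any $T$ distinct unreported cells attain this value, proving property 1.

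Property 2 follows from Lemma A.3 because $\sqrt{500/\pi}>12$.

For property 3, reveal to the policy every cell of every design it evaluates. It then reads at most $M$ cells, and any evaluation noise can be included in its private randomness. Apply Lemma A.2 with $\zeta=\theta$ and $r=\sqrt k$. Every evaluated word has value at most $\tau(Z/\sqrt k+\|\theta\|_\infty)$, and so does every cell. As $2kq\le M^3$ and $M\le T^2$,

$$\mathbb E\max_{t\le T}F(x_t)\le\tau\Bigl(\sqrt{2\log M}+\sqrt{2\log(2kq)}\Bigr)\le(2+\sqrt{12})\,\tau\sqrt{\log T}\le6\tau\sqrt{\log T}.$$

Finally, an informed policy may evaluate a maximiser of $m_C$ in every round. Comparing total rewards gives $V_T(C)\ge6\tau T\sqrt{\log T}$. The last inequality of the theorem follows from $\gamma_T\le\tau^2T/2$. ∎

### A.3 Cost of reproducing a report

*Proof of Theorem 5.3.* Fix a table $y$. Let $y^V$ agree with $y$ on $V$ and equal zero elsewhere, and put $p_U(y)=\sum_{S\supseteq U}w_S(y_S)$. For non-empty $U$, (2) expresses $1-p_U$ as a sum of functions, each ignoring some entry in $U$. Therefore $\sum_{V\subseteq U}(-1)^{|U\setminus V|}p_U(y^V)=0$, and non-negativity gives

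$$p_U(y^U)\le\sum_{V\subsetneq U}p_U(y^V).\tag{6}$$

Run a Markov chain on sets of read entries, starting from $\varnothing$. From $V$, move to $U\supsetneq V$ with probability

$$(2k)^{-|U\setminus V|}\,p_U(y^V)/p_V(y^V),$$

and otherwise stop. If the denominator is zero, all numerators are zero and the chain stops. Expanding $p_U$ shows that the move probabilities sum to at most $(1+1/(2k))^k-1<2/3$. Each state has at most $k$ entries, and each move is computed from entries already read.

By (6) and induction on $|U|$, the chain visits $U$ with probability at least $(2k)^{-|U|}p_U(y^U)$. Since $p_S(y^S)\ge w_S(y_S)$, its probability $a_S$ of stopping at $S$ is at least $w_S(y_S)/(3(2k)^k)$. Moreover, $a_S$ depends only on $y_S$.

On stopping at $S$, accept with probability $w_S(y_S)/(3(2k)^ka_S)$, and otherwise restart. Each trial succeeds with probability exactly $1/(3(2k)^k)$ and reads at most $k$ entries. The accepted set has the required law, which proves the upper bound.

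For the lower bound, use Section 4 with $k=784h$ and $M=\lfloor e^{h/32}\rfloor$, for large $h$. Given a reproducing procedure, let $B$ be the largest $\sum_jz_j(x)$ among words whose cell set is its output. Lemma A.3 gives $\mathbb EB\ge28h$.

Apply Lemma A.2 to the first $M$ reads with $\zeta=\operatorname{sign}(Y)$, treating the magnitudes as private randomness. If the procedure has finished, then $B\le Z+14h$, where $\mathbb EZ\le7h$. In all cases $B\le k$. Hence

$$28h\le21h+784h\,\Pr(\text{more than }M\text{ reads}).$$

The expected number of reads is thus at least $M/112=e^{\Omega(k)}$. ∎

### A.4 Value of sequential context

Write $F(x)=m(x)+\varphi_x^\top\theta$, where $\theta\sim\mathcal N(0,I_d)$, the $\varphi_x$ span $\mathbb R^d$, $d\le N$ and $\|\varphi_x\|\le1$. Subtract known means from all observations. The context measurements become $b_i^\top\theta+\mathcal N(0,1)$. The chain rule and the determinant lemma give

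$$\mathcal I=\mathbb EJ,\qquad J=\tfrac12\log\det\Bigl(I+\sum_ib_ib_i^\top\Bigr).$$

Put $\ell=1+\log N$. We assume $0<\mathcal I<\infty$, as the other cases are trivial.

**Theorem A.4 (Sequential context: rigorous version).** *Let $C$ be sequential, let an informed policy choose $x_1^C,\dots,x_T^C$, and let $\varepsilon>0$. Some uninformed policy makes $T$ designated evaluations $x_1,\dots,x_T$ and $n$ additional ones, with*

$$\mathbb En\le1400\,\mathcal I\ell^3/\varepsilon^2,\qquad \mathbb EF(x_t)\ge\mathbb EF(x_t^C)-\varepsilon\quad(t\le T).$$

The proof runs the informed policy on a virtual belief $\mathcal N(\mu',\Sigma')$ and keeps its mean close to that of the real belief $\mathcal N(\mu,\Sigma)$.

**Lemma A.5 (Coupling a batch).** *Suppose $\Sigma-\Sigma'=AA^\top$. Let the rows of $B$ be the features of a batch, and let a subscript $+$ denote updated quantities. The real outcome $y$ can be transformed into a virtual outcome $y'\sim\mathcal N(B\mu',I+B\Sigma'B^\top)$ such that*

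$$(\mu_+-\mu'_+)-(\mu-\mu')=(A+A_+)\zeta,\qquad A_+A_+^\top=\Sigma_+-\Sigma'_+.$$

*Here $\zeta\sim\mathcal N(0,\Gamma)$, $\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le g/2$, where*

$$g=\tfrac12\log\det(I+B\Sigma B^\top)-\tfrac12\log\det(I+B\Sigma'B^\top).$$

*Proof.* Define

$$S=I+B\Sigma'B^\top,\quad L=\Sigma'B^\top S^{-1/2},\quad H=S^{-1/2}BA,\quad \Theta=(I+H^\top H)^{1/2}.$$

The vector $\xi=(I+HH^\top)^{-1/2}S^{-1/2}(y-B\mu)$ is standard Gaussian. Set $y'=B\mu'+S^{1/2}\xi$. Gaussian conditioning gives

$$\mu'_+-\mu'=L\xi,\qquad \mu_+-\mu=(L+AH^\top)(I+HH^\top)^{-1/2}\xi,$$

$$\Sigma_+-\Sigma'_+=AA^\top+LL^\top-(L+AH^\top)(I+HH^\top)^{-1}(L+AH^\top)^\top.$$

The columns of $\binom{I}{H^\top}$ and $\binom{-H}{I}$ span orthogonal complements. The last expression therefore equals $A_+A_+^\top$ with $A_+=(A-LH)\Theta^{-1}$. Next, the singular value decomposition of $H$ gives

$$H^\top(I+HH^\top)^{-1/2}=\Theta^{-1}H^\top,\qquad (I+HH^\top)^{-1/2}-I=-H\Theta^{-1}(I+\Theta)^{-1}H^\top.$$

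Substitution yields the claimed increment with $\zeta=(I+\Theta)^{-1}H^\top\xi$. Its covariance is $\Gamma=(\Theta-I)(\Theta+I)^{-1}\preceq I$. Finally, $(s-1)/(s+1)\le\frac12\log s$ for $s\ge1$, and $\log\det\Theta=g$. ∎

**Lemma A.6 (Online design).** *Let vectors $0\le\omega_0\le\omega_1\le\cdots$ in $\mathbb R^{\mathcal X}$ arrive in order. One can deterministically choose at most $\|\omega_i\|_1$ designs by step $i$, allowing repetitions, so that*

$$\sum_x\omega_i(x)\varphi_x\varphi_x^\top\preceq2\ell\Bigl(I+\sum_{z\text{ chosen}}\varphi_z\varphi_z^\top\Bigr).$$

*Proof.* Cut the arriving mass into probability vectors $p$, leaving a remainder of mass below one. Put $R_p=\sum_xp(x)\varphi_x\varphi_x^\top$. Starting from $H=0$, for each completed $p$ choose a design $z$ and add $\frac12R_p-\varphi_z\varphi_z^\top$ to $H$.

For fixed symmetric $H'$ and random symmetric $Z$, Tropp (2012, Corollary 3.3) gives $\mathbb E\operatorname{tr}e^{H'+Z}\le\operatorname{tr}\exp(H'+\log\mathbb Ee^Z)$. For $z\sim p$,

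$$\log\mathbb Ee^{-\varphi_z\varphi_z^\top}\preceq\mathbb Ee^{-\varphi_z\varphi_z^\top}-I\preceq-\tfrac12R_p.$$

Some $z$ therefore does not increase $\operatorname{tr}e^H$, and we choose it. Thus $H\preceq(\log d)I$ throughout. The remainder contributes at most $I$, and $2\log d+1\le2\ell$. ∎

*Proof of Theorem A.4.* Set $\delta=\varepsilon/(10\ell)$ and $\eta=\mathcal I/\delta^2$. Let $P$ be the sum of $\varphi\varphi^\top$ over real evaluations so far, and $Q$ the sum of $bb^\top$ over simulated context measurements. Maintain

$$\Sigma=(I+P)^{-1},\qquad \Sigma'=(I+P+Q)^{-1},\qquad \operatorname{gap}(P,Q)=\tfrac12\log\frac{\det\Sigma}{\det\Sigma'}\ge0.$$

Adding a batch to $P$ lowers the gap by the quantity $g$ of Lemma A.5. Adding $bb^\top$ to $Q$ raises it by at most $\frac12\log(1+b^\top(I+Q)^{-1}b)$. The gap starts at zero. Hence, for any interleaving of these updates, its total increase and total decrease are each at most $J$.

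**The simulator.** Each round handles one request: first the context measurements, then the informed policy's evaluations. Requests are computed from a simulated seed and earlier virtual outcomes. Let $D_i=\mu-\mu'$ after round $i$. Let $v_i(x)$ be the conditional variance of $\varphi_x^\top(D_i-D_{i-1})$, and define

$$w_i(x)=\exp\Bigl(\sum_{l\le i}\frac{v_l(x)}{5\delta^2}\Bigr),\quad W_i=\sum_xw_i(x),\quad p_i=\frac{w_i}{W_i},\quad \omega_i(x)=\eta\max_{l\le i}p_l(x).$$

First evaluate the designs that Lemma A.6 chooses for $\omega_0$, updating both beliefs identically, so that $D_0=0$. Round $i$ has three steps.

1. Form a batch from the new designs chosen for $\omega_{i-1}$ and the requested evaluation, if any.
2. Compute the covariances that would follow this batch and the requested context measurement, if any. While they satisfy $\varphi_z^\top(\Sigma-\Sigma')\varphi_z>\delta^2$ for some $z$, append the first such $z$ and recompute.
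3. Evaluate the batch and apply Lemma A.5. Then draw any requested context outcome from the virtual predictive law using fresh randomness, and update only the virtual belief.

Each addition in step 2 lowers the gap by at least $\delta^2/4$, because $\frac12\log\frac{1+v}{1+v'}\ge\frac{v-v'}4$ for $0\le v'\le v\le1$. Accounting for each update of $Q$ before its batch shows that there are at most $4J/\delta^2$ such additions in total.

Requests and batches are functions of the earlier virtual transcript, and each virtual outcome has the correct predictive law. The virtual transcript therefore has the law of a real informed run with extra evaluations that the policy ignores. In that run, $\mu'$ is the posterior mean.

**One round.** The increment of $D_i$ is conditionally centred Gaussian. It is the sum of the batch term from Lemma A.5 and an independent context term with covariance $uu^\top$, where

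$$u=\Sigma'_+b\big/\sqrt{1+b^\top\Sigma'_+b}.$$

Take $u=0$ if no context measurement is requested. By step 2 of this round and the previous one, each of $AA^\top$, $A_+A_+^\top$ and $uu^\top$ has quadratic form at most $\delta^2$ on every $\varphi_x$. Consequently $v_i(x)\le5\delta^2$ and $p_i\le e\,p_{i-1}$.

At the start of round $i$, the designs for $\omega_{\max(i-2,0)}$ have been evaluated. Lemma A.6 thus gives

$$R:=\sum_xp_{i-1}(x)\varphi_x\varphi_x^\top\preceq\rho\,\Sigma^{-1},\qquad \rho=2e\ell/\eta.$$

Let $g_i$ and $j_i$ be the decrease and increase of the gap in step 3. Both $AA^\top$ and $A_+A_+^\top$ are dominated by $\Sigma$, so the batch contributes at most $4\rho\operatorname{tr}\Gamma\le2\rho g_i$ to $\sum_xp_{i-1}(x)v_i(x)$. With $s=b^\top\Sigma'_+b$, the context term contributes

$$u^\top Ru\le\rho\,u^\top(\Sigma'_+)^{-1}u=\frac{\rho s}{1+s}\le\rho\log(1+s)=2\rho j_i.$$

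**Summing over rounds.** Put $\Lambda=\log(W_{\rm end}/N)$. Since $e^a\le1+2a$ on $[0,1]$,

$$\Lambda\le\frac{2}{5\delta^2}\sum_i2\rho(g_i+j_i)\le\frac{8\rho J}{5\delta^2}\le\frac{9\ell J}{\mathcal I},\qquad\text{so}\quad \mathbb E\Lambda\le9\ell.$$

Also, $\sum_x(p_i(x)-p_{i-1}(x))_+\le(W_i-W_{i-1})/W_i\le\log(W_i/W_{i-1})$. Hence $\|\omega_{\rm end}\|_1\le\eta(1+\Lambda)$, and

$$\mathbb En\le10\ell\eta+4\mathcal I/\delta^2\le1400\,\mathcal I\ell^3/\varepsilon^2.$$

**Reward.** Let $\bar v_i(x)=\sum_{l\le i}v_l(x)$. By the definition of the weights, $\bar v_i(x)\le5\delta^2(\log N+\Lambda)$. For $a>0$, the variable $\exp(-a\varphi_x^\top D_i-a^2\bar v_i(x)/2)$ has mean one. Summing over $x$ and applying Jensen's inequality with $a=1/(5\delta)$ gives

$$\mathbb E\max_x(-\varphi_x^\top D_i)\le\frac{\log N}{a}+25a\delta^2\ell\le10\delta\ell=\varepsilon.$$

Take the means at the start of the round requesting $x_t$. The simulator's expected reward is $\mathbb E[m(x_t)+\varphi_{x_t}^\top\mu]$, and the informed policy's is $\mathbb E[m(x_t)+\varphi_{x_t}^\top\mu']$. The latter exceeds the former by at most $\varepsilon$. ∎

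*Proof of Theorem 5.4.* It remains to bound $V_T(C)$. Stop the simulator after $T$ evaluations. Instantaneous regret is non-negative, so omitting designated evaluations cannot increase it. Therefore

$$V_T(C)\le\varepsilon T+\mathbb E\bigl[\min(n,T)(\max F-\min F)\bigr].$$

For $a=\sqrt{2\log(NT)}$, the Gaussian tail bound gives $\mathbb E(\|F-m\|_\infty-a)_+\le Ne^{-a^2/2}=1/T$. The last expectation is thus at most $\Delta\,\mathbb En+2$. Choosing $\varepsilon=14\ell(\Delta\mathcal I/T)^{1/3}$ completes the proof. ∎

*Proof of Corollary 5.5.* Apply Theorem A.4 with $\varepsilon=\sqrt{\log T}$ to the one-round policy that evaluates a maximiser of $m_C$. Since $\ell=O(\log^2T)$, Markov's inequality gives $\Pr(n\ge T)=O(\log^{-2}T)$. When $n<T$, the designated evaluation is among the simulator's first $T$, padded arbitrarily if it stops earlier. Property 3 of Theorem 5.2 yields

$$\mathbb E\max_xm_C(x)\le7\sqrt{\log T}+2\,\mathbb E\bigl[\|F\|_\infty\mathbf 1\{n\ge T\}\bigr].$$

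Because $\mathbb E\|F\|_\infty^2=O(\log N)=O(\log^2T)$, the last term is $O(1)$ by Cauchy–Schwarz. ∎
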